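# Distributed Online Gradient-Free Optimization with Compressed Communication: Optimal Dynamic Regret from Two Function Values and from One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of agents that tracks the minimizer of a smooth, strongly convex, time-varying loss from function values and compressed messages. Zhu, Shi, Xu, Cao and Chen bound the dynamic regret by four cumulative terms: minimizer drift, gradient variation, smoothing error and gradient heterogeneity. With the same two evaluations per round, we remove the last three. In dimension $m$, on a graph of diameter $D$, the regret is $O((m+D)^2S)$, where $S$ is the squared path length of the minimizers. This is optimal for a fixed condition number. We then allow only one evaluation per round. If $V$ is the variation of the optimal value and $\Lambda=\log\log T$, the minimax regret for a fixed dimension, graph and curvature is
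$$\Theta\big(S+\min\{\Lambda V,\Lambda^2S\}+S^{1/5}V^{4/5}\big).$$
The first and last terms are also obtained with the optimal dependence on $m$ and $D$.

**Index Terms:** Distributed online optimization, bandit feedback, communication compression, dynamic regret, minimax lower bounds.

## I. Introduction

In distributed online convex optimization, a group of agents makes a sequence of decisions about a loss that changes over time. Each agent sees only its own part of that loss. In sensing and control applications, the links are often narrow and the losses can be evaluated but not differentiated.

With exact gradients and messages, gradient tracking gives dynamic regret bounds in terms of the movement of the minimizer and of the local gradients [2]. Sharma and Rajawat [3] allow both movements to be measured by sums of squares, extending the squared path length of [4] to networks.

Work on compressed online optimization has mostly addressed static regret; see [5]–[7] for recent upper and lower bounds. For dynamic regret, Yao, Xie and Li [8] combine quantization with a variance-reduced two-point estimator. Their bound grows at least as $\sqrt T$ and contains a gradient variation term.

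With one function value per round, residual feedback compares values from consecutive rounds [9], [10]. In the centralized strongly convex case with noisy values, Liu et al. [11] obtain regret $\tilde O(m^{2/3}P^{1/3}T^{2/3})$ against comparators of path length $P$.

The closest work is that of Zhu et al. [1]. Their Theorem 1 states that compressed gradient tracking with bandit feedback satisfies
$$R_T=O\Big(\|\mathrm U_0\|+\sum_t\mathbf v_t^2+\sum_t\mathbf p_t^2+\sum_tv_t^2+\sum_t\bar\sigma_t^2\Big).\tag{1}$$
Here $\mathrm U_0$ is the initial error, $\mathbf v_t$ the drift of the minimizer, $\mathbf p_t$ the largest change of a local gradient over $\mathbb R^m$, and $v_t$ the smoothing radius. The heterogeneity $\bar\sigma_t^2$ bounds the mean squared local gradient at the global minimizer.

This bound is linear in $T$ even for the two fixed losses $\frac12\|x\pm a\|^2$ with $a\ne0$. It is infinite if the Hessian of a quadratic local loss changes once. Also, although the estimator in [1] is called one-point, it evaluates each loss twice. We determine what is possible with two evaluations and with one.

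- **Two values per round.** Theorem 1 bounds the regret of every agent by the squared path length $S_T$, up to an arbitrarily small additive constant. It needs no condition on the individual local losses.
- **One value per round.** Theorem 2 needs just one more quantity, the variation $V_T$ of the optimal value. The algorithm searches for its smoothing radius at a doubly exponential rate.
- **Lower bounds.** Theorem 3 shows that both rates are optimal. In particular, a $\log\log T$ dependence on the horizon is unavoidable with one value.

**Table I.** Distributed dynamic regret bounds for fixed $m$, graph and curvature. GV denotes a variation of local gradients, defined differently in each paper, and $P$ is the path length.

| Reference | Compression | Feedback | Bound |
|---|---|---|---|
| [3] | no | gradient | $O(1+S+\mathrm{GV})$ |
| [8] | yes | two values | $\tilde O(\sqrt T(1+P)+\mathrm{GV})$ |
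| [1] | yes | two values | $O(1+S+\mathrm{GV}+\sum v_t^2+\sum\bar\sigma_t^2)$ |
| Theorems 1, 3 | yes | two values | $\Theta(S)$ |
| Theorems 2, 3 | yes | one value | $\Theta(S+\min\{\Lambda V,\Lambda^2S\}+S^{1/5}V^{4/5})$ |

Several ingredients are known. Sharing a direction and exchanging scalars appears in [12], [13], and [14] observes that a shared direction preserves cancellation among local gradients. Aggregation along a spanning tree is used in [15], modular quantization in [16], and random sign perturbations in [17]. Our lower bound for additive noise uses Shamir's observation that informative queries cost regret [18]. Posterior Fisher information is used for bandit lower bounds in [19], [20]; the latter combines it with a Sobolev inequality, where we use Hardy's.

Section II gives the model, Section III the algorithms and results, and Section IV the conclusions. Most proofs are in the Appendix.

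Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis. The map $\Pi_\Delta$ projects onto the ball of radius $\Delta$ about the origin, with $\Pi_\infty$ the identity. The map $\psi_\tau$ clips a number to $[-\tau,\tau]$. The letter $C$ denotes constants that depend only on the condition number $\kappa$, at most polynomially.

## II. Preliminaries

### A. Problem Formulation

There are $n$ agents. In round $t$, agent $i$ has a loss $f_{i,t}:\mathbb R^m\to\mathbb R$, and the global loss is $f_t=\frac1n\sum_if_{i,t}$. The losses are fixed in advance. Each agent plays a point $x_{i,t}$, receives feedback, and then sends one message to its neighbors.

**Assumption 1.** The communication graph is fixed, undirected and connected. Its diameter is $D$, with $D=1$ if $n=1$.

**Assumption 2.** Each global loss $f_t$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$.

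Let $x_t^\star$ and $f_t^\star$ be the minimizer and the minimum of $f_t$.

**Definition 1.** The dynamic regret is
$$R_T=\max_i\ \mathbb E\sum_{t=1}^T\big(f_t(x_{i,t})-f_t^\star\big).$$

By convexity, $R_T$ dominates the regret of the average decision, which is the quantity in (1). We place the origin at the agents' common starting point. With $\mathbf v_t=\|x_{t+1}^\star-x_t^\star\|$, define
$$S_T=\|x_1^\star\|^2+\sum_{t<T}\mathbf v_t^2,\qquad V_T=\sum_{t<T}|f_{t+1}^\star-f_t^\star|.$$

### B. Compression Methods

**Assumption 3.** Each message is an output of a compressor $\mathcal C$ satisfying $\mathbb E\|\mathcal C(y)-y\|^2\le\omega\|y\|^2$ for all $y\in\mathbb R^m$, where $\omega<1$.

This is the class in [1], whose proof also requires $\omega<1$. Our messages encode integers.

**Lemma 1.** One transmitted output of $\mathcal C$ can convey any integer $k$ without error.

*Proof.* Let $\vartheta^2=(1+\omega)/2$ and fix $b>(1+\vartheta)/(1-\vartheta)$. The sender sets $y=b^k\mathbf e_1$ and draws $\mathcal C(y)$ locally until $\|\mathcal C(y)-y\|\le\vartheta\|y\|$. By Markov's inequality, each draw succeeds with probability at least $(1-\omega)/(1+\omega)$. The successful draw is sent. Its norm lies in $[(1-\vartheta)b^k,(1+\vartheta)b^k]$, and these intervals are disjoint. ∎

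Lemma 1 only serves to cover the whole abstract class. Both examples in [1], Top-$k$ and the stochastic quantizer, pass multiples of $\mathbf e_1$ unchanged. Since Assumption 3 does not limit the number of bits, we count bits separately in Remark 2.

### C. Gradient-Free Feedback

Under *one-point feedback*, agent $i$ observes only $f_{i,t}(x_{i,t})$ in round $t$. Under *two-point feedback*, as in [1], it also observes $f_{i,t}$ at a second point of its choice.

## III. Online Compressed Value Aggregation

### A. Algorithm Description

All agents query the same points and add up their results. Their heterogeneity therefore cancels before any gradient is estimated. Fix a breadth-first spanning tree, whose depth is at most $D$.

**Algorithm 1 (Aggregation).** The inputs are numbers $a_i$, held by the agents in round $t$, and a common resolution $q>0$.

1. At the end of round $t+D-k$, each agent $i$ at depth $k\ge1$ sends its parent the sum of $\lfloor a_i/q\rfloor$ and its children's subtotals.
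2. At the end of round $t+D$, the root sends out the total, which is forwarded down the tree.

At the start of round $t+2D$, every agent knows $Z=\frac qn\sum_i\lfloor a_i/q\rfloor$. If $\bar a$ is the mean of the inputs, then
$$\bar a-q<Z\le\bar a.\tag{2}$$

Calls from different rounds are pipelined. The root draws all random directions independently and sends each down the tree $D$ rounds before it is used. A message thus holds at most one subtotal, one total and one direction, coded as one integer.

A *block* consists of $D$ waiting rounds, some sampling rounds, and $2D$ more waiting rounds. Blocks are grouped into *epochs*. During an epoch the agents share a center $x$, initially $0$, which they play in waiting rounds. The next center is denoted by $x^+$.

**Algorithm 2, Option I (two-point feedback).** The parameters are $r>0$ and $\Delta\in(0,\infty]$. Epoch $k$ is one block with $m$ sampling rounds and radius $r_k=r/(3mk)$.

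1. In sampling round $s$, let $u_s$ be uniform on $\{\mathbf e_1,\dots,\mathbf e_m\}$. Play $x$ and aggregate $f_{i,t}(x+r_ku_s)-f_{i,t}(x)$ with $q=Lr_k^2/2$. Call the result $Z_s$.
2. Set $x^+=\Pi_\Delta\big(x-\frac1{2Lr_k}\sum_sZ_su_s\big)$.

With one value per round, a difference must involve two different losses. A small radius then amplifies their discrepancy, while a large radius costs regret. Option II therefore searches for the radius. It takes $0<r\le\Delta<\infty$ and integers $K\ge2$ and $N\ge N_0$. For $1\le j\le K$, set
$$\alpha=\frac1{20\kappa},\qquad N_0=\lceil36m^2\alpha^{-26}\rceil+D,$$
$$N_j=\max\{N_0,\lceil2^{j-K}N\rceil\},\qquad\chi_j=\frac{6m}{\alpha^5\sqrt{N_j}}\le\alpha^8.$$

**Algorithm 2, Option II (one-point feedback).** All aggregations use $q=Lr^2/(2m)$. Each epoch has four steps.

1. Choose the first radius by one of two rules, the same in all epochs.
   - *Cold start:* set $\delta_1=r$.
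   - *Warm start:* play $x$ for $2D$ rounds. Aggregate the difference between the values observed in the first rounds of this epoch and of the previous one, obtaining $Z$. Set $\delta_1^2=\delta_{\rm old}^2+|Z|/L$, where $\delta_{\rm old}$ is the last radius of the previous epoch. In the first epoch, $\delta_1\ge r$ is a parameter.
2. For $j=1,\dots,K$, run a block with $N_j$ pairs of sampling rounds. For the $s$th pair $(t,t+1)$, let $u_s$ be uniform on $\{\pm m^{-1/2}\}^m$. Play $x+\delta_ju_s$ and then $x-\delta_ju_s$. Aggregate $\frac12[f_{i,t}(x+\delta_ju_s)-f_{i,t+1}(x-\delta_ju_s)]$, obtaining $Z_s$.
3. At the end of block $j$, compute
$$A_j=\frac1{N_j}\sum_s|Z_s|,\qquad h_j=\frac m{N_j}\sum_s\psi_{A_j/\alpha^2}(Z_s)\,u_s,\qquad H_j=\|h_j\|+\chi_jA_j.$$
If $j<K$, set
$$\delta_{j+1}^2=\max\Big\{r^2,\ \frac{\delta_j^2}{16},\ \min\Big\{\Delta^2,\ \frac{\alpha^52^{j-K}H_j}L\Big\}\Big\}.\tag{3}$$
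4. Set $x^+=\Pi_\Delta(x-\delta_Kh_K/\|h_K\|)$, with $0/0=0$.

The number $H_j$ acts as an upper confidence bound for $\delta_j$ times the gradient norm. So (3) roughly replaces a radius that is too small by its geometric mean with the correct radius.

### B. Dynamic Regret Analysis

In a given run all epochs have the same length $\ell$. We complete the last epoch by setting $f_{i,t}=f_{i,T}$ for $t>T$, and we assume $\|x_t^\star\|\le\Delta$ for all $t$.

For an epoch with first round $t_0$ and center $x$, define
$$z=x_{t_0}^\star,\quad e=\|x-z\|,\quad w=\sum_t\mathbf v_t,\quad W=\sum_t|f_{t+1}^\star-f_t^\star|,\quad\rho=e+w,$$
where the sums run over $t_0\le t<t_0+\ell$. Then $\|x-x_t^\star\|\le\rho$ throughout the epoch. A superscript $+$ refers to the next epoch and a subscript $k$ to epoch $k$. By the Cauchy–Schwarz inequality,
$$e_1^2+\sum_kw_k^2\le\ell S_T,\qquad\sum_kW_k\le V_T.\tag{4}$$

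The next two lemmas concern Option II. Dividing the losses by $L$, we take $L=1$ and $\mu=20\alpha$.

**Lemma 2.** Condition on the past at the start of block $j$, and drop the index $j$ from $\delta,\chi,A,h,H$. Let $\bar G$ be the mean of $\nabla f_t(x)$ over the sampling rounds of the block, and let $W^{(j)}$ be the block's part of $W$. Then:

(a) $A\le\bar A:=W^{(j)}/N_j+\rho^2+\delta^2$.

(b) $\mathbb EH\le4\delta\rho+3\delta^2+2\chi\bar A$.

(c) With probability at least $1-\alpha^6$,
$$\|h-\delta\bar G\|\le3\alpha\delta\rho+3\delta^2+\chi A.\tag{5}$$

*Proof.* At each played point, $f_t-f_t^\star\in[0,(\rho+\delta)^2/2]$. Hence
$$|Z_s|\le\tfrac12|f_t^\star-f_{t+1}^\star|+\tfrac14(\rho+\delta)^2+q.$$
Since $q\le\delta^2/(2m)$, part (a) follows.

*The odd part of a sample.* Given the past, $Z_s$ is a deterministic function of $u=u_s$. Put $\tilde f=(f_t+f_{t+1})/2$ and $G_s=\nabla\tilde f(x)$, so that $\|G_s\|\le\rho$. Up to an error of at most $q$, the odd part $O_s(u)$ of $Z_s(u)$ equals the odd part of $\tilde f(x+\delta u)$.

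Let $P(u)=\tilde f(x+\delta u)-\delta\langle G_s,u\rangle$. Its gradient is $\delta^2$-Lipschitz and vanishes at $0$. If $u^{(i)}$ is $u$ with coordinate $i$ flipped, then
$$|P(u)-P(u^{(i)})|\le2|\partial_iP(u)|/\sqrt m+2\delta^2/m.$$
The Efron–Stein inequality gives
$$\operatorname{Var}P\le\tfrac14\sum_i\mathbb E\big(P(u)-P(u^{(i)})\big)^2\le4\delta^4/m.$$
The odd part of $P$ has second moment at most $\operatorname{Var}P$. Therefore
$$O_s(u)=\delta\langle G_s,u\rangle+\nu_s(u),\qquad\mathbb E\nu_s^2\le9\delta^4/m.$$

*Bias.* Take $s$ uniform and independent of $u$. For fixed $\tau\ge0$, define
$$\bar h(\tau)=m\,\mathbb E[\psi_\tau(Z_s(u))u],\qquad p(\tau)=\Pr(|Z_s(u)|>\tau).$$
Clipping is monotone and 1-Lipschitz, so the odd part of $\psi_\tau(Z_s)$ is $\vartheta O_s$ with $\vartheta=\vartheta(s,u)\in[0,1]$. We can take $\vartheta=1$ unless $Z_s(u)$ or $Z_s(-u)$ is clipped, an event of probability at most $2p(\tau)$. For a unit vector $y$,
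$$\langle\bar h(\tau)-\delta\bar G,y\rangle=m\mathbb E[\vartheta\nu_s\langle u,y\rangle]-m\delta\,\mathbb E[(1-\vartheta)\langle G_s,u\rangle\langle u,y\rangle].$$
We have $\mathbb E\langle u,y\rangle^2=1/m$ and $\mathbb E\langle u,y\rangle^4\le3/m^2$. The Cauchy–Schwarz inequality yields
$$\|\bar h(\tau)-\delta\bar G\|\le3\delta^2+\sqrt{6p(\tau)}\,\delta\rho.\tag{6}$$

*Fluctuation.* Apply Lemma 4 of the Appendix with $Y_s=|Z_s|$ and $B_s=(1,\operatorname{sgn}(Z_s)u_s)$. The uniform deviation $\zeta$ defined there satisfies $\mathbb E\zeta^2\le32/N_j$. Put $\zeta_0=6/(\alpha^3\sqrt{N_j})\le\alpha^2/2$.

Now take $\tau=A/\alpha^2$. At most a fraction $\alpha^2$ of the $|Z_s|$ exceed $\tau$. Also $\psi_\tau(a)=\operatorname{sgn}(a)\int_0^\tau\mathbf 1\{|a|>b\}\,db$. Since $\zeta$ is uniform over all thresholds,
$$p(\tau)\le\alpha^2+\zeta,\qquad\|h-\bar h(\tau)\|\le m\tau\zeta=\chi A\,\zeta/\zeta_0.$$
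Part (b) follows from (6), $p\le1$, $A\le\bar A$ and $\mathbb E\zeta\le\zeta_0$. Inequality (5) holds when $\zeta\le\zeta_0$, and $\Pr(\zeta>\zeta_0)\le\alpha^6$ by Markov's inequality. ∎

For a whole epoch, define
$$d^2=w^2+r^2+\frac{\chi_KW}N+4^{1-K}\delta_1^2,$$
$$\theta_j=2^{j-K+1}\alpha^6e,\qquad\lambda_j=\log_2\max\{1,\theta_j/\delta_j\}.$$
Here $d$ collects the disturbances, $\theta_j$ is a target radius, and $\lambda_j$ measures the shortfall from that target.

**Lemma 3.** Conditionally on the preceding epochs, the following hold with $C$ independent of $K$ and $N$.

(a) $\mathbb E\delta_K^2\le88\alpha^{10}\rho^2+2d^2$ and $\mathbb E(e^+)^2\le C(e^2+d^2)$. The expected regret of the epoch is at most $C\ell(e^2+\delta_1^2+d^2)$.

(b) If $d<\alpha^5e$, then $\mathbb E\lambda_K\le(2/3)^{K-1}\lambda_1+9\alpha^6$.

(c) If $(2/3)^{K-1}\lambda_1\le\alpha^6$, then $\mathbb E(e^+)^2\le(1-5\alpha^7)e^2+Cd^2$.

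*Proof.* See the Appendix. ∎

**Theorem 1 (Two-point feedback).** Let Assumptions 1–3 hold. Run Option I with any $r>0$, and with $\Delta=\infty$ or any $\Delta\ge\sup_t\|x_t^\star\|$. For every $T$,
$$R_T\le81L\kappa^2(m+3D)^2S_T+L\kappa^2(m+3D)r^2.$$
The same bound holds for the regret at the second query points.

*Proof.* See the Appendix. ∎

**Remark 1.** Theorem 1 removes the terms in $\mathbf p_t$, $v_t$ and $\bar\sigma_t$ from (1). With $\Delta=\infty$, the algorithm needs no knowledge of $T$, $S_T$ or $\mu$. It uses as many evaluations as [1], and one compressed message per round instead of two. It does use a precomputed spanning tree, where [1] uses a mixing matrix.

From now on, let $M=m^2+D$ and $\Lambda=\log_2\log_2T$.

**Theorem 2 (One-point feedback).** Let Assumptions 1–3 hold. Let $T\ge4$, $S>0$ and $V\ge0$ be given, with $S_T\le S$ and $V_T\le V$. Run Option II with $\Delta=\sqrt{TS}$ and $r=\sqrt{S/T}$.

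(a) Use cold starts, the least $K$ with $(2/3)^{K-1}\log_2T\le\alpha^6$, and $N=\max\{KN_0,\lceil(mV/(LS))^{2/5}\rceil\}$. Then
$$R_T\le C\big(\Lambda^2M^2LS+(LS)^{1/5}(mV)^{4/5}\big).$$

(b) Use warm starts with first radius $\sqrt S$, $N=N_0$, and a suitable $K$ depending only on $\kappa$. Then
$$R_T\le C\big(M^2LS+\Lambda MV\big).$$

The better of the two choices satisfies
$$R_T\le C\Big(M^2LS+\min\{\Lambda MV,\Lambda^2M^2LS\}+(LS)^{1/5}(mV)^{4/5}\Big).\tag{7}$$

*Proof.* See the Appendix. ∎

**Remark 2 (Bits).** If a bound $|\bar a|\le B$ is known, the total in Algorithm 1 has absolute value at most $n(B/q+1)$. All additions can then be done modulo any integer exceeding twice that number, however large the individual $a_i$ are.

In Option I with finite $\Delta$, we can take $B=2L\Delta r_k+Lr_k^2/2$. A message in round $t$ then has $O(\log(nmt(2+\Delta/r)))$ bits, including the direction.

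In Option II, rule (3) and $K\ge2$ keep all squared radii $O(\Delta^2+V/L)$, so $B=O(L\Delta^2+V)$. A message has $O(\log(nmT(1+V/(LS))))$ bits plus $m$ sign bits. The sign bits are unnecessary if the agents share randomness.

**Theorem 3 (Lower bounds).** There are absolute constants $c>0$ and $T_0$ with the following property. Fix a graph, $m$, $0<\mu\le L$, $S>0$ and $V\ge0$. Consider any randomized algorithm, even one with shared randomness and uncompressed messages.

(a) Under two-point feedback with $T\ge m+D$, some losses satisfying Assumption 2, $S_T\le S$ and $V_T=0$ force
$$R_T\ge c(m+D)^2\mu S.$$

(b) Under one-point feedback, let $\kappa\ge2$ and $T\ge T_0+M+(mV/(\mu S))^{2/5}$. Some losses satisfying Assumption 2, $S_T\le S$ and $V_T\le V$ force
$$R_T\ge c\Big(M^2\mu S+\min\{\Lambda V,\Lambda^2\mu S\}+(\mu S)^{1/5}(mV)^{4/5}\Big).\tag{8}$$

*Proof.* See the Appendix. ∎

**Remark 3.** For fixed $m,D,\mu,L$, the bounds (7) and (8) match throughout the range of Theorem 3(b). If only the curvature is fixed, they differ only in the powers of $M$ in the middle term. Losing the second evaluation thus has three effects. It raises the dimension factor from $m^2$ to $m^4$, makes the optimal value matter, and brings in the horizon. For example, when $S=V=1$, the minimax regret is bounded with two values and grows as $\log\log T$ with one.

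**Remark 4.** If $|f_t^\star|\le\sigma$, then $V_T\le2\sigma T$, and the last term of (7) is of order $S^{1/5}T^{4/5}$. Substituting $P\le\sqrt{TS}$ into the centralized bound of [11] gives only $S^{1/6}T^{5/6}$. That paper also treats constraints and general comparators, which we do not.

## IV. Conclusions

With two function values per round, compressed distributed tracking pays only for the movement of the global minimizer. With one value it also pays for the movement of the optimal value, at the rate determined by Theorems 2 and 3.

Three questions remain open here: the optimal dependence on $\kappa$, the dependence of the middle term of (7) on $m$ and $D$, and adaptation of Option II to unknown $S$ and $V$. The constants of Option II were chosen to simplify the proof and are too large for practical use.

## Appendix

### Some Basic Lemmas

**Lemma 4.** Let $(Y_s,B_s)$, $s\le N$, be independent pairs of a real number and a vector with $\|B_s\|^2\le2$. Put
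$$\zeta=\sup_{a\ge0}\Big\|\frac1N\sum_s\big(B_s\mathbf 1\{Y_s>a\}-\mathbb E[B_s\mathbf 1\{Y_s>a\}]\big)\Big\|.$$
Then $\mathbb E\zeta^2\le32/N$.

*Proof.* Symmetrization with independent random signs $\epsilon_s$ gives
$$\mathbb E\zeta^2\le\frac4{N^2}\,\mathbb E\sup_a\Big\|\sum_s\epsilon_sB_s\mathbf 1\{Y_s>a\}\Big\|^2.$$
Condition on the pairs and sort them by decreasing $Y_s$. The sums are now partial sums of a martingale. Doob's $L^2$ inequality bounds the expected supremum by $4\cdot2N$. ∎

Let $\varphi(a)=\cos(\pi a/2)\mathbf 1\{|a|\le1\}$. Then $\int\varphi^2=1$, $\int\varphi\varphi'=0$ and $4\int\varphi'^2=\pi^2$. The next lemma is a sequential form of the van Trees inequality [21].

**Lemma 5.** Let $g\in\mathbb R^m$ and $b>0$. Suppose that the coordinates of $g/b$ and the variables $\xi_1,\xi_2,\dots$ are independent, each with density $\varphi^2$. We observe $o_t=\xi_t+Q_t(g)$, where the function $Q_t$ is determined by the earlier observations. Assume that $Q_t$ is smooth except possibly at one point, where it tends to $-\infty$. Define
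$$J_0=\pi^2m/b^2,\qquad J_t=J_{t-1}+\pi^2\,\mathbb E\|\nabla Q_t(g)\|^2.$$
If $J_t<\infty$, every function $a$ of $o_1,\dots,o_t$ satisfies $\mathbb E\|g-a\|^2\ge m^2/J_t$. If also $m\ge3$, then $\mathbb E\|g-a\|^{-2}\le J_t/(m-2)^2$.

*Proof.* Let $\phi_t^2$ be the joint density of $(g,o_1,\dots,o_t)$, so that $\phi_t=\phi_{t-1}\,\varphi(o_t-Q_t(g))$. For fixed observations, $\phi_t$ is Lipschitz and compactly supported in $g$, because each factor vanishes near its singular point.

Differentiate in $g$, square, and integrate over $o_t$. The cross term vanishes, so induction gives $4\int\|\nabla_g\phi_t\|^2=J_t$. Integration by parts yields
$$m=-2\int\phi_t\langle\nabla_g\phi_t,g-a\rangle\le\big(J_t\,\mathbb E\|g-a\|^2\big)^{1/2}.$$
For the second claim, use Hardy's inequality: if $m\ge3$ and $\phi\in H^1(\mathbb R^m)$, then
$$\int\frac{\phi^2}{\|g-a\|^2}\,dg\le\frac4{(m-2)^2}\int\|\nabla\phi\|^2\,dg.$$
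Apply it for fixed observations, and then integrate over them. ∎

### Proof of Lemma 3

*(a)* We have $4\alpha^5\delta_j\rho\le\delta_j^2/16+64\alpha^{10}\rho^2$. Also $2^{j-K}\chi_j\le\chi_K$, since $N_j\ge2^{j-K}N$ and $N_K=N$. Bounding the maximum in (3) by a sum and applying Lemma 2(b) gives
$$\mathbb E\delta_{j+1}^2\le\tfrac14\mathbb E\delta_j^2+r^2+66\alpha^{10}\rho^2+\chi_KW^{(j)}/N_j.$$
Unroll this recursion, using $N_j\le2^{j-i}N_i$ for $i<j$:
$$\mathbb E\delta_j^2\le4^{1-j}\delta_1^2+2r^2+88\alpha^{10}\rho^2+\frac{4\chi_K}{N_j}\sum_{i<j}2^{i-j}W^{(i)}.\tag{9}$$
The case $j=K$ is the first claim. The second follows from $e^+\le e+\delta_K+w$.

The regret of the epoch is at most $\ell\rho^2+\sum_j2N_j\delta_j^2$. The third claim follows from (9), since $\sum_j2N_j\le\ell$ and $\chi_KW\le Nd^2\le\ell d^2$.

*(b)* Let $y=(x-z)/e$. Since $w<\alpha^5e$, we have $\rho\le1.01e$. Strong convexity and $\|\nabla f_t(z)\|\le w$ give $\langle\nabla f_t(x),y\rangle\ge(20\alpha-\alpha^5)e$ throughout the epoch. So if (5) holds in block $j$ and $\delta_j\le\alpha e$, then
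$$\langle h_j,y\rangle\ge13\alpha\delta_je-\chi_jA_j.\tag{10}$$

We claim that (5) implies $\lambda_{j+1}\le\lambda_j/2$. There are three cases.

- If $\delta_j>\alpha e$, then $\delta_{j+1}>\alpha e/4\ge\theta_{j+1}$, so $\lambda_{j+1}=0$.
- If $\delta_{j+1}\ge\Delta$, then $\lambda_{j+1}=0$ because $e\le2\Delta$.
- Otherwise (10) gives $H_j\ge13\alpha\delta_je$, and (3) gives $\delta_{j+1}^2\ge4\theta_j\delta_j$. Hence $(\theta_{j+1}/\delta_{j+1})^2\le\theta_j/\delta_j$.

Whether or not (5) holds, $\delta_{j+1}\ge\delta_j/4$ implies $\lambda_{j+1}\le\lambda_j+3$. By Lemma 2(c),
$$\mathbb E\lambda_{j+1}\le\tfrac23\mathbb E\lambda_j+3\alpha^6.$$
Iterating proves (b).

*(c)* If $d\ge\alpha^5e$, the claim follows from (a). Assume $d<\alpha^5e$. Then $\mathbb E\delta_K^2\le100\alpha^{10}e^2$ by (a), and $\mathbb E\lambda_K\le10\alpha^6$ by (b). Markov's inequality gives
$$\Pr(\delta_K>\alpha e)\le\alpha^6,\qquad\Pr(\delta_K<\alpha^6e)\le10\alpha^6.$$

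Let $\mathcal A$ be the event that $\alpha^6e\le\delta_K\le\alpha e$ and that (5) holds in block $K$. Then $\Pr(\mathcal A^c)\le12\alpha^6$. On $\mathcal A$, Lemma 2(a) gives
$$\chi_KA_K\le d^2+2\alpha^8e^2\le\alpha^7e^2\le\alpha\delta_Ke.$$
Hence $\langle h_K,y\rangle\ge12\alpha\delta_Ke$ by (10), and $\|h_K\|\le\frac32\delta_Ke$ by (5). So $\langle h_K/\|h_K\|,y\rangle\ge8\alpha$ on $\mathcal A$.

Projection does not increase the distance to $z$. Using the Cauchy–Schwarz inequality on $\mathcal A^c$,
$$\begin{aligned}\mathbb E\|x^+-z\|^2&\le e^2+\mathbb E\delta_K^2-16\alpha^7e^2\Pr(\mathcal A)+2e\,\mathbb E[\delta_K\mathbf 1_{\mathcal A^c}]\\&\le\big(1+100\alpha^{10}-16\alpha^7(1-12\alpha^6)+70\alpha^8\big)e^2\\&\le(1-10\alpha^7)e^2.\end{aligned}$$
Finally, $(e^+)^2\le(1+5\alpha^7)\|x^+-z\|^2+Cw^2$ by Young's inequality. ∎

### Proof of Theorem 1

Condition on the past at the start of epoch $k$. Let $G_s=\nabla f_t(x)$ in sampling round $s$, and let $\bar F$ be the mean of $f_t(x)-f_t^\star$ over the $m$ sampling rounds.

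The Taylor remainder of the global difference lies in $[0,Lr_k^2/2]$. With (2), this gives $|Z_s-r_k\langle G_s,u_s\rangle|\le Lr_k^2/2$. The unprojected update is therefore within $mr_k/4$ of $x-\hat g/(2L)$, where $\hat g=\sum_s\langle G_s,u_s\rangle u_s$.

Independence of the directions and smoothness give
$$\mathbb E\hat g=\frac1m\sum_sG_s,\qquad\mathbb E\|\hat g\|^2\le\frac2m\sum_s\|G_s\|^2\le4L\bar F.$$
Strong convexity and $f_t(z)-f_t^\star\le Lw^2/2$ give
$$\langle\mathbb E\hat g,x-z\rangle\ge\bar F+\tfrac\mu2e^2-\tfrac L2w^2.$$
When the square is expanded, the terms in $\bar F$ cancel:
$$\mathbb E\|x-\hat g/(2L)-z\|^2\le\big(1-\tfrac1{2\kappa}\big)e^2+\tfrac12w^2.$$

Put $\epsilon_k=(\mathbb Ee_k^2)^{1/2}$. By Minkowski's inequality,
$$\epsilon_{k+1}\le\big(1-\tfrac1{4\kappa}\big)\epsilon_k+2w_k+mr_k/4.$$
Let $\bar r=(\sum_kr_k^2)^{1/2}\le r/(2m)$. Young's convolution inequality and (4) give
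$$\Big(\sum_k\epsilon_k^2\Big)^{1/2}\le8\kappa\sqrt{\ell S_T}+\kappa m\bar r.$$
Every point queried in epoch $k$ is within $e_k+w_k+r_k$ of the current minimizer. Both regrets are therefore at most
$$\frac{L\ell}2\big(9\kappa\sqrt{\ell S_T}+2\kappa m\bar r\big)^2\le L\kappa^2\ell\,(81\ell S_T+r^2),$$
and $\ell=m+3D$. ∎

### Proof of Theorem 2

Take $L=1$. The Cauchy–Schwarz inequality gives $\|x_t^\star\|\le\sqrt{TS}=\Delta$. Note also that $\Delta/r=T$ and that there are at most $T/\ell+1$ epochs.

*(a) Cold start.* In every epoch $\lambda_1\le\log_2(\Delta/r)$, so Lemma 3(c) applies. The numbers $d_k$ are deterministic, and summing gives
$$\sum_k\mathbb Ee_k^2\le C\Big(S+\sum_kd_k^2\Big).$$
The epoch length satisfies $\ell\le5\sum_jN_j\le5(2N+KN_0)\le15N$. By Lemma 3(a) and (4),
$$R_T\le C\big(\ell^2S+(T+\ell)r^2+\chi_KV\big)\le C\big(N^2S+mV/\sqrt N\big).$$
Substitute the value of $N$, and use $K\le C\Lambda$ and $N_0\le CM$.

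*(b) Warm start.* Until $K$ is fixed, the constants $C$ do not depend on it. For an epoch starting in round $t_0$, put
$$F=f_{t_0}(x)-f_{t_0}^\star\in[\mu e^2/2,\ e^2/2],\qquad b=\delta_1^2.$$
Let $\Gamma(s)=\ln(1+\ln(1+s))$ and $\Psi=F\,\Gamma(F/b)$. The quantity $\Psi$ pays for the epochs needed to recover from a radius that is too small.

**Step 1: Bounding the change of $\Psi$.** Let $\gamma=|f_{t_0+\ell}(x^+)-f_{t_0}(x)|$. Since $q\le\delta_K^2$, the warm start rule gives
$$\max\{\delta_K^2,\gamma\}\le b^+\le2\delta_K^2+\gamma.$$
Also $F^+\le F+\gamma+W$ and $\gamma\le F+F^++W$. By Lemma 3(a),
$$\mathbb E[(e^+)^2+b^++\gamma]\le C(e^2+d^2+W).\tag{11}$$

We claim that
$$\Psi^+\le F\,\Gamma(F/\delta_K^2)+2F+\gamma+C\Lambda W.\tag{12}$$
First, $F^+/b^+\le2T^2$, so $\Gamma(F^+/b^+)\le C\Lambda$. If $W>F+\gamma$, then $F^+\le2W$ and (12) follows. Otherwise $F^+/b^+\le2+2F/b^+$. Since $\Gamma(2+2s)\le1+\Gamma(s)$,
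$$\Psi^+\le(F+\gamma)\big(1+\Gamma(F/b^+)\big)+C\Lambda W.$$
Now $\gamma\,\Gamma(F/b^+)\le\gamma F/b^+\le F$, which proves (12).

**Step 2: A drift inequality.** Let $\Phi=e^2+\varepsilon(b+\Psi)$, where $\varepsilon\in(0,1]$ is chosen below. We show that, conditionally on the preceding epochs,
$$\mathbb E\Phi^+\le\Phi-\varepsilon(e^2+b)+CKd^2+C\Lambda W.\tag{13}$$

Put $a=(2/3)^{K-1}\lambda_1$. When $d<\alpha^5e$, the bound $F/\delta_K^2\le C4^{\lambda_K}$, Jensen's inequality and Lemma 3(b) give
$$\mathbb E\,\Gamma(F/\delta_K^2)\le\ln(C+2a).\tag{14}$$

*Case 1: $d<\alpha^5e$ and $a\le\alpha^6$.* Lemma 3(c), (11), (12) and (14) give
$$\mathbb E\Phi^+\le(1-5\alpha^7+C\varepsilon)e^2+C(d^2+\Lambda W).$$
Fix $\varepsilon$ so that $(C+1)\varepsilon=5\alpha^7$. Then (13) holds.

*Case 2: $d<\alpha^5e$ and $a>\alpha^6$.* Since $\theta_1^2\le F$, we have $\lambda_1\le\ln(1+F/b)$. The right side of (14) is thus at most $\ln(Ca)\le\Gamma(F/b)+C-K/3$. Hence
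$$\mathbb E\Phi^+\le\varepsilon\Psi+(C-\varepsilon K\mu/6)e^2+C(d^2+\Lambda W).$$
This gives (13) whenever $K\ge6C/(\varepsilon\mu)$.

*Case 3: $d\ge\alpha^5e$.* From $\delta_K^2\ge16^{1-K}b$ we get $\Gamma(F/\delta_K^2)\le\Gamma(F/b)+\ln(3K)$. Since $F\le e^2\le Cd^2$, inequalities (11) and (12) give $\mathbb E\Phi^+\le\varepsilon\Psi+CKd^2+C\Lambda W$. This implies (13).

**Step 3: Summation.** Fix $K$ large enough for Case 2, and so that $CK4^{1-K}\le\varepsilon/2$ with $C$ as in (13). A value polynomial in $\kappa$ suffices, and we now absorb it into $C$. Since $d^2\le w^2+r^2+W+4^{1-K}b$,
$$\mathbb E\Phi^+\le\Phi-\tfrac\varepsilon2(e^2+b)+C(w^2+r^2+\Lambda W).$$
In the first epoch $F\le b=S$, so $\Phi_1\le3S$. Summing and using (4),
$$\sum_k\mathbb E(e_k^2+b_k)\le C(\ell S+\Lambda V).$$
Lemma 3(a) gives $R_T\le C(\ell^2S+\ell\Lambda V)$. Finally, $\ell\le7KN_0\le CM$. ∎

### Proof of Theorem 3

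Let agent 1 be an endpoint of a diameter. Given global losses $f_t$, set
$$f_{i,t}(x)=\tfrac\mu2\|x\|^2\quad(i\ne1),\qquad f_{1,t}(x)=nf_t(x)-(n-1)\tfrac\mu2\|x\|^2.$$
Only agent 1 receives information, and its observations are equivalent to values of $f_t$. Except in Step 2, every local Hessian equals $\mu I$.

We draw the losses at random before play, with the budgets holding surely, and bound the average regret of one fixed agent. In Steps 1–3 we condition on the algorithm's randomness. In those steps the minimizer is $tg$ for $t\le\ell$, and the loss is frozen afterwards, so $S_T=\ell\|g\|^2$.

**Step 1: Two-point feedback.** Let $f_t(x)=\frac\mu2\|x-tg\|^2$, with $g$ uniform on the sphere of radius $\sqrt{S/\ell}$. Then $V_T=0$, and each query reveals one linear functional of $g$.

Take $\ell=\lceil m/4\rceil$. Fewer than $m/2$ informative queries precede any round $t\le\ell$. Orthonormalize them in order, replacing dependent queries by new orthogonal directions. By rotation invariance, the revealed coordinates have the law of the first coordinates of $g$, and the remaining component has conditional mean zero. So $\mathbb E\|x_{1,t}-tg\|^2\ge t^2S/(2\ell)$. The regret is at least $\mu\ell^2S/12$.

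Next take $\ell=D$. The first $D$ decisions of the agent farthest from agent 1 are independent of $g$. Its regret is at least $\mu D^2S/6$.

These two bounds prove (a). Both also apply to one-point feedback.

**Step 2: The term $m^4\mu S$.** For $m\le2$, Step 1 suffices, so let $m\ge3$. Draw $g$ and $\xi_t$ as in Lemma 5, with $b^2=S/(m\ell)$. Then $S_T\le S$ and $J_0=\pi^2m^2\ell/S$.

Write $x_t=x_{1,t}$, and let $\bar R$ be the average regret of agent 1. Whenever the observations have the form in Lemma 5, applying it to the estimators $x_t/t$ gives
$$\bar R\ge\frac\mu2\sum_{t\le\ell}\frac{t^2m^2}{J_{t-1}}\ge\frac{\mu\ell^2S}{6\pi^2}\cdot\frac{J_0}{J_{\ell-1}}.\tag{15}$$

Let $f_t(x)=\frac\mu2\,2^{(1+\xi_t)/2}\|x-tg\|^2$. Its curvature lies in $[\mu,2\mu]$, and $V_T=0$. Observing $f_t(x_t)$ is equivalent to observing $\xi_t+Q_t(g)$, where $Q_t(g)=4\log_2\|x_t-tg\|$.

Since $\|\nabla Q_t(g)\|\le6/\|g-x_t/t\|$, the second claim of Lemma 5 yields
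$$J_t\le\Big(1+\frac{356}{(m-2)^2}\Big)J_{t-1}.$$
With $\ell=\lceil(m-2)^2/356\rceil$ we get $J_{\ell-1}\le3J_0$. By (15), $\bar R\ge cm^4\mu S$.

**Step 3: The term $(\mu S)^{1/5}(mV)^{4/5}$.** Here $m$ is arbitrary. If $mV<\mu S$, Step 1 suffices. Otherwise put $\ell=\lfloor(mV/(\mu S))^{2/5}\rfloor$ and $\sigma=V/(2\ell)$. With $g$ and $\xi_t$ drawn as in Step 2, let
$$f_t(x)=\tfrac\mu2\|x-tg\|^2+\sigma\xi_t.$$
Then $V_T\le V$ and $Q_t(g)=\frac\mu{2\sigma}\|x_t-tg\|^2$. Consequently,
$$J_{\ell-1}\le J_0+2\pi^2\mu\ell^2\bar R/\sigma^2.$$
If $J_{\ell-1}\le2J_0$, use (15). Otherwise the last display bounds $\bar R$ from below. In both cases,
$$\bar R\ge\min\Big\{\frac{\mu\ell^2S}{12\pi^2},\ \frac{m^2V^2}{8\mu\ell^3S}\Big\}\ge c(\mu S)^{1/5}(mV)^{4/5}.$$

**Step 4: The term $\min\{\Lambda V,\Lambda^2\mu S\}$.** We hide one movement of the minimizer among many short bursts of noise.

Let $K=\lfloor\Lambda/2\rfloor$, $n_K=1$ and $n_{j-1}=(10K^3n_j)^2$. Then $\log_2n_0\le2^{K+1}\log_2(10K^3)$ and $2^K\le\sqrt{\log_2T}$. So $3Kn_0\le T$ for $T\ge T_0$.

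*Construction.* Split the first $3Kn_0$ rounds into $3n_0$ windows of length $K$. Give the windows independent depths in $\{0,\dots,K\}$, with $\Pr(\text{depth}\ge j)=n_j/n_0$. Put $\sigma_j=1/(Kn_j)$. The *cost* of a window is the sum of $\sigma_j$ over $1\le j\le\text{depth}$. It is at most $1$ and has mean $1/n_0$.

A window is *active* if no earlier window has depth $K$ and the earlier costs sum to at most $15$. An active window of depth $K$ is *special*. There is at most one special window. By Markov's inequality, one exists with probability at least $1-\frac15-\exp(-3)>\frac34$.

In round $j$ of an active window of depth at least $j$, draw $\xi_t$ independently and uniformly from $[-\sigma_j,\sigma_j]$. In all other rounds, set $\xi_t=0$. Let
$$f_t(x)=\|x\|^2-2s_t\langle x,\mathbf e_1\rangle+\xi_t.$$
Under the law $\mathbb P_0$, set $s_t=0$ throughout. Under $\mathbb P_1$, set $s_t=j/K$ in round $j$ of the special window, $s_t=1$ after it, and $s_t=0$ otherwise. Under both laws, the curvature is $2$, $S_T\le1/K$ and $V_T\le2\cdot16+1=33$.

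*Exploration is small.* Suppose that agent 1 has expected regret at most $K/70$ on every such sequence. Then $\mathbb E_0\sum_t\|x_t\|^2\le K$. Let $X_j$ be its decision in round $j$ of the special window, or $0$ if there is none.

Under $\mathbb P_0$, condition on a given window being active with depth at least $j-1$. The decision in its round $j$ is then independent of its depth, which equals $K$ with probability $1/n_{j-1}$. Summing over the windows gives
$$\mathbb E_0\|X_j\|^2\le K/n_{j-1}.\tag{16}$$

*The movement is missed.* Couple the two laws using the same depths, the same algorithmic randomness, and the same noise before the special window. As long as the histories agree, the two observations in its round $j$ are uniform on intervals of length $2\sigma_j$, shifted by at most $2\|X_j\|$. Use a maximal coupling in each round. By (16), the histories separate within the window with probability at most
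$$\sum_j\mathbb E_0\|X_j\|/\sigma_j\le0.1.$$
Also by (16), $\mathbb P_0(\max_j\|X_j\|>1/4)\le0.16$.

So under $\mathbb P_1$, with probability at least $0.49$, a special window exists and all decisions in it have norm at most $1/4$. Each of its rounds $j\ge K/2$ then costs at least $1/16$. The expected regret is at least $0.49K/32>K/70$, a contradiction.

*Scaling.* For $V>0$, let $S'=\min\{S,V/(9\mu\Lambda)\}$ and $a^2=KS'$. Replace $f_t(x)$ by $\frac{\mu a^2}2f_t(x/a)$. The curvature becomes $\mu$, and
$$S_T\le S',\qquad V_T\le16.5\,\mu KS'\le V.$$
Some such sequence forces regret at least $\mu K^2S'/140\ge c\min\{\Lambda V,\Lambda^2\mu S\}$.

The largest of the bounds in Steps 1–4 is at least a constant fraction of their sum. This proves (8). ∎
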